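# Collaborative Machine Learning with Equilibrium-Guaranteeing Model Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative machine learning (ML) can pay parties for their data with trained models instead of money. Since data is costly, a reward scheme induces a game in which each party chooses what to collect. This paper asks which schemes guarantee a pure Nash equilibrium for all finite menus of datasets and all costs. We consider schemes that see only the values of coalitions and are defined on a rich class of learning problems; Bayesian linear regression of unrestricted dimension suffices. Call a scheme weakly efficient if its best reward is worth as much as all the data.

With three or more parties, no weakly efficient scheme satisfying the fairness conditions of Sim et al. (2020) guarantees an equilibrium. A continuous, symmetric, weakly efficient scheme does so if and only if it has a potential, and exactly one such scheme gives nothing for useless data. That scheme is stable and is given by a minimum linear ordering problem. For budget-balanced payments, the same conditions single out the Shapley value, with no linearity axiom. For submodular values and mergeable menus, a potential-maximizing equilibrium of the unique model reward scheme falls short of any data collection plan by at most $\sum_k c_{(k)}/k$, where $c_{(k)}$ is the plan's $k$-th largest cost. No feasible, non-negative potential scheme has a better bound of this kind.

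## 1. Introduction

Hospitals, farms and firms can often train a much better model together than alone. Sim et al. (2020) proposed to sustain such collaborations without money. A central party values each coalition's data by its *information gain* (IG) and gives every party a model whose value increases with that party's Shapley value. Their $\rho$-Shapley scheme meets fairness conditions adapted from *cooperative game theory* (CGT) to rewards that can be copied for free.

The purpose of those conditions is to persuade parties to supply data that is expensive to collect. Yet the conditions take the data as given. Once parties weigh rewards against costs, they are playing a game, and the scheme should also be judged by the outcome of that game.

*Does a fair scheme let the parties settle on what to contribute?* We show that it need not. With at least three parties, every feasible, weakly efficient scheme that is fair in the sense of Sim et al. (2020) induces some game in which, whatever is contributed, someone wants to switch.

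*Which schemes avoid this?* Earlier works establish equilibria for particular mechanisms. Those of Karimireddy et al. (2022) and Huang et al. (2023) use information about the parties' costs. That of Hakim et al. (2026) concerns interchangeable samples from one distribution. For monetary rewards, Anagnostides et al. (2026) show that normalized Shapley payments can have no pure equilibrium.

The closest characterizations come from cost sharing, where Chen et al. (2010) and Gopalakrishnan et al. (2014) prove that guaranteeing an equilibrium forces a potential. There, payoffs are sums over resources, so counterexamples can be assembled by addition. A model reward is a single nonlinear function of all coalition values, and those theorems do not apply to it. We prove that, for continuous, symmetric, weakly efficient schemes, a potential is necessary even so.

*How much data can such a scheme elicit without knowing the costs?* If every party receives the full model, free riding can lose information comparable to the sum of the costs. We give conditions under which this falls to a harmonic sum.

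Our contributions are as follows:

- Proving that weak efficiency and the strict fairness conditions rule out an equilibrium guarantee for $n\ge3$ parties, even for discontinuous schemes (Sec. 4.1);
- Characterizing the continuous schemes that guarantee an equilibrium, under either symmetry with a mild sensitivity condition or strict monotonicity in the total value (Sec. 4.2);
- Deducing that continuity, symmetry, uselessness and the equilibrium guarantee leave one weakly efficient model reward scheme and one budget-balanced payment scheme (Sec. 4.3); and
- Bounding the information lost at the potential-maximizing equilibrium for submodular values, with a bound that is optimal among feasible, non-negative potential schemes when menus are mergeable (Sec. 5).

The model reward scheme that emerges is a known one. It is the mechanism that Filter et al. (2025) derive from a reciprocity axiom, and a special case of the egalitarian solution of Kalai & Samet (1985). To our knowledge, its characterization by equilibrium existence and its harmonic guarantee are new.

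## 2. Problem Formulation

Let $N=\{1,\dots,n\}$ be the parties, with $n\ge2$. A *learning problem* consists of a set $\mathcal D$ of datasets, including an empty dataset $\emptyset$, and a real-valued function $V$ on finite lists of datasets. The function $V$ ignores order and empty datasets, vanishes on the empty list, and does not decrease when a list is extended.

A dataset stands for an experiment, so listing it twice means running it twice independently. The main example is the IG $V(d_1,\dots,d_m)=\mathbb I(\boldsymbol\theta;D_1,\dots,D_m)$, where the outcomes $D_k$ are conditionally independent given the model parameters $\boldsymbol\theta$.

Fix a nonempty class of learning problems. For a finite set $M$, let $\Gamma_M$ be the set of all functions $C\mapsto V((d_k)_{k\in C})$ on subsets of $M$ that arise in the class. We view $\Gamma_M$ as a subset of $\mathbb R^{2^{|M|}-1}$ and write $e_C$ for the unit vector of a nonempty set $C$. Let $\Gamma=\Gamma_N$.

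For $v\in\Gamma$ and $S\subseteq N$, define $v^S\in\Gamma$ by $v^S_C=v_{C\cap S}$. This results from replacing the data of everyone outside $S$ by $\emptyset$. Write $v^{-i}=v^{N\setminus\{i\}}$ and $v_i=v_{\{i\}}$.

A *reward scheme* is a map $r:\Gamma\to\mathbb R^n$, where $r_i(v)$ is the value of party $i$'s reward. As in Sim et al. (2020), the scheme sees only coalition values, and submitted data is genuine.

A *contribution game* specifies a problem in the class and, for each party, a finite nonempty *menu* $A_i\subseteq\mathcal D$ with costs $c_i:A_i\to[0,\infty)$. A profile $a\in\prod_iA_i$ yields coalition values $v[a]_C=V((a_k)_{k\in C})$. Party $i$'s payoff is
$$r_i(v[a])-c_i(a_i).$$

**Definition 1 (Equilibrium Guarantee).** A scheme *guarantees an equilibrium* if every contribution game has a pure Nash equilibrium.

## 3. Richness of Data Valuation with Information Gain

A necessity theorem is stronger when its counterexamples come from ordinary learning problems. We therefore do not assume that arbitrary set functions can occur. Two operations are enough.

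**Definition 2 (Rich Class).** A class is *rich* if each of its problems has the following properties:

- **Dilution.** Every $d\in\mathcal D$ has versions $s*d\in\mathcal D$ for $s\in[0,1]$, with $0*d=\emptyset$ and $1*d=d$, such that $V(s_1*d_1,\dots,s_m*d_m)$ is continuous in $(s_1,\dots,s_m)$.
- **Extra feature.** Some problem in the class contains datasets $(d,p)$, for all $d\in\mathcal D$ and $p\ge0$, such that a list $((d_k,p_k))_k$ has value $V((d_k)_k)+\frac12\log(1+\sum_kp_k)$.

*Bayesian linear regression* (BLR) with a standard Gaussian prior, taken over all finite dimensions, is rich. A dataset is a positive semidefinite matrix $d=\mathbf X^\top\mathbf X/\sigma^2$, and $V=\frac12\log\det(\mathbf I+\sum_kd_k)$. Dilution is Gaussian noise injection, $s*d=sd$, and $(d,p)$ is the block matrix $\operatorname{diag}(d,p)$.

The class of all Bayesian models, with all experiments of finite IG, is also rich. There, $s*d$ reveals the outcome of $d$ with probability $s$ and erases it otherwise.

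**From now on, the class is assumed to be rich.**

For $|M|=m$ and $\eta>0$, define
$$g^{m,\eta}_C=\sum_{\emptyset\ne T\subseteq M}\tfrac12\log(1+\eta|C\cap T|).$$
This depends on $C$ only through $|C|$, so we also use it on smaller ground sets. It tends to $0$ as $\eta\to0$.

**Lemma 1 (Slack).** *For all $M$ and $\eta>0$, there is a $\delta>0$ such that $w+g^{|M|,\eta}+z\in\operatorname{int}\Gamma_M$ whenever $w\in\Gamma_M$ and $\|z\|_\infty\le\delta$. In particular, $\operatorname{int}\Gamma_M$ is dense in $\Gamma_M$.*

**Lemma 2 (Twins).** *Let $w\in\operatorname{int}\Gamma_M$, $k\in M$ and $k'\notin M$. Then $w$ extends to a point of $\operatorname{int}\Gamma_{M\cup\{k'\}}$ that is invariant under swapping $k$ and $k'$.*

Both are proved in Appendix A. We call $k'$ a *twin* of $k$.

## 4. Reward Schemes That Guarantee an Equilibrium

### 4.1 Incentives

We keep the labels of Sim et al. (2020). Each condition is required throughout $\Gamma$.

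- **R1 (Non-negativity).** $r_i\ge0$ for all $i$.
- **R2 (Feasibility).** $r_i\le v_N$ for all $i$.
- **R3 (Weak Efficiency).** $r_i=v_N$ for some $i$.
- **R4 (Individual Rationality).** $r_i\ge v_i$ for all $i$.
- **F1 (Uselessness).** If $v_{C\cup\{i\}}=v_C$ for all $C$, then $r_i=0$.
- **F2 (Symmetry).** If $v_{C\cup\{i\}}=v_{C\cup\{j\}}$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
- **F3 (Strict Desirability).** If $v_{C\cup\{i\}}\ge v_{C\cup\{j\}}$ for all such $C$, with one inequality strict, then $r_i>r_j$.
- **F4 (Strict Monotonicity).** If $v'\ge v$, $v'\ne v$, $(v')^{-i}=v^{-i}$ and $v'_N>r_i(v)$, then $r_i(v')>r_i(v)$.
- **Stability.** Every nonempty coalition $C$ has a member $i$ with $r_i\ge v_C$.

We call a scheme *weakly efficient* when both R2 and R3 hold, that is, when $\max_ir_i=v_N$.

The $\rho$-Shapley scheme is $r_i=(\phi_i/\max_j\phi_j)^\rho v_N$, where $\phi$ is the Shapley value and $r(0)=0$. For fixed $\rho\in(0,1]$, it satisfies R1–R3 and F1–F4 (Sim et al., 2020, Theorem 1).

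**Example 1.** Two parties observe independent parameters, so IG is additive. Party 1 contributes nothing, or IG $2$ at cost $2.75$. Party 2 contributes IG $1$ for free, or IG $8$ at cost $8$. With $\rho=1$, the payoffs are:

| | $v_2=1$ | $v_2=8$ |
|---|---|---|
| $v_1=0$ | $(0,\ 1)$ | $(0,\ 0)$ |
| $v_1=2$ | $(0.25,\ 1.5)$ | $(-0.25,\ 2)$ |

Party 1's entry prompts party 2 to collect more. This drives party 1 out, after which party 2 cuts back. There is no pure equilibrium.

No other formula can remove such cycles while keeping the conditions above.

**Theorem 1.** *Let $n\ge3$.*

*(a) No scheme satisfying R2, R3, F3 and F4 guarantees an equilibrium.*

*(b) The only continuous scheme that satisfies R2, R3 and F4 and guarantees an equilibrium is full sharing: $r_i=v_N$ for all $i$.*

The proof is in Appendix B.

### 4.2 Characterization by Potentials

**Definition 3 (Potential Scheme).** A scheme is a *potential scheme* if there are constants $\lambda_i>0$ and a function $\Phi:\Gamma\to\mathbb R$ with $\Phi(0)=0$ such that, for all $i$ and $v$,
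$$r_i(v)-r_i(v^{-i})=\lambda_i\big(\Phi(v)-\Phi(v^{-i})\big).\tag{1}$$

Party $i$'s choice does not affect $v[a]^{-i}$. Hence, under (1), a deviation by $i$ changes its payoff by $\lambda_i$ times the change in
$$\Psi(a)=\Phi(v[a])-\sum_kc_k(a_k)/\lambda_k.\tag{2}$$
The game is a weighted potential game (Monderer & Shapley, 1996). Every sequence of strictly profitable deviations terminates, and every maximizer of $\Psi$ is an equilibrium.

Our main theorem is the converse. Call $r$ *sensitive* if $r(v)\ne r(v')$ whenever $v$ and $v'$ differ exactly at $N$. Weak efficiency implies sensitivity, and so does *budget balance*, $\sum_ir_i=v_N$.

**Theorem 2.** *Let $r$ be continuous, and suppose that either*

*(a) $r$ is sensitive and satisfies F2, or*

*(b) every $r_i$ strictly increases when $v_N$ alone increases.*

*Then $r$ guarantees an equilibrium if and only if it is a potential scheme. In case (a), one can take $\lambda_1=\dots=\lambda_n=1$.*

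The proof is in Appendix C and uses only games in which two parties have two options each. The absence of cycles in these games first forces the reward vector to move along a straight line as $v_N$ varies. The direction of that line turns out to be the same everywhere. Any failure of (1) can then be turned into a cycle by adjusting $v_N$ at a single profile.

### 4.3 The Unique Reward Scheme

For $S\subseteq N$, let
$$P_v(S)=\min_{\pi}\sum_{k=1}^{|S|}v_{\{\pi_1,\dots,\pi_k\}},\qquad P_v(\emptyset)=0,$$
where $\pi$ ranges over orderings of $S$. This is the *minimum linear ordering problem* of Iwata et al. (2012). Conditioning on the last party gives
$$P_v(S)=v_S+\min_{i\in S}P_v(S\setminus\{i\}).\tag{3}$$
Define the *balanced scheme* by
$$r^*_i(v)=P_v(N)-P_v(N\setminus\{i\}).\tag{4}$$

**Theorem 3.** *Among continuous schemes that satisfy F1 and F2 and guarantee an equilibrium:*

*(a) exactly one is weakly efficient, namely $r^*$;*

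*(b) exactly one is budget balanced, namely the Shapley value.*

The proof is in Appendix D. The two parts differ only in whether the maximum or the sum of the rewards equals $v_N$. In this sense, $r^*$ is the counterpart of the Shapley value for rewards that can be copied. Part (b) also justifies Shapley payments for data without appeal to linearity.

**Proposition 1.** *The scheme $r^*$ is continuous and satisfies R1–R4, F1, F2 and stability. It satisfies F3 and F4 with non-strict conclusions. Moreover, if $L_i$ consists of $i$ and its predecessors in an ordering attaining $P_v(N)$, then*
$$r^*_i(v)\ge v_{L_i}.\tag{5}$$

The proof is also in Appendix D. No parameter has to be tuned to obtain stability or individual rationality.

Formula (4) gives $r^*_i(v)-r^*_i(v^{-j})=r^*_j(v)-r^*_j(v^{-i})$. This is Myerson's (1980) balanced contributions property, which Filter et al. (2025) impose as their reciprocity axiom. Their uniqueness theorem therefore identifies $r^*$ with their recursively defined mechanism, for which they verify R1–R4, F1 and F2. Theorem 3 derives reciprocity from the existence of equilibria. For additive values, (4) reduces to $r^*_i=\sum_j\min(v_i,v_j)$, the exchange rule studied by Hakim et al. (2026).

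### 4.4 Realization and Computation of the Rewards

To realize $r_i^*$, train on the undiluted data of $L_i$ together with $s*d_j$ for each $j\notin L_i$. As $s$ goes from $0$ to $1$, the value moves continuously from $v_{L_i}$ to $v_N$. By (5) and R2, some $s$ attains $r^*_i$. Every coalition then has a member, its last in the ordering, whose model is trained on all of that coalition's data without added noise.

Recursion (3) computes all rewards from the $2^n$ coalition values in $O(n2^n)$ operations. Shapley values can be approximated within $\varepsilon v_N$ from $O(\varepsilon^{-2}\log n)$ random orderings. For general Bayesian models, $r^*$ has no such shortcut.

**Proposition 2.** *Consider the class of all Bayesian models, and let $8$ divide $n$. Suppose a randomized algorithm accesses $v$ only by querying coalition values and, with probability at least $2/3$, estimates all of $r^*_1,\dots,r^*_n$ with error less than $v_N/8$ whenever $v_N>0$. Then it needs at least $e^{n/16}/3$ queries in the worst case.*

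The proof is in Appendix F. It uses a hidden-set construction in the style of Svitkina & Fleischer (2011).

## 5. Data Collected in Equilibrium and Discussion

Some equilibria are poor under any scheme. If each party can opt out for free and each nonempty dataset costs more than its stand-alone value, then R1 and R2 make universal abstention an equilibrium.

We therefore evaluate the maximizers of $\Psi$. With unit weights, logit learning at inverse temperature $\beta$ has a stationary distribution proportional to $e^{\beta\Psi}$ (Blume, 1993). This distribution concentrates on the maximizers as $\beta\to\infty$.

Call $V$ *submodular* if the gain from appending a dataset never increases when the list is extended. IG has this property (Sim et al., 2020, Appendix A).

A dataset $b$ *extends* $a$ if there is a dataset $e$ such that $b$ can be replaced by the pair $(a,e)$ in any list without changing $V$. Menus are *mergeable* if, for all $a,a'\in A_i$, some $b\in A_i$ extends both and has $c_i(b)\le c_i(a)+c_i(a')$. For example, a party may choose any subset of a finite pool of observations at a subadditive cost.

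For a non-negative vector $\gamma$ with sorted entries $\gamma_{(1)}\ge\dots\ge\gamma_{(n)}$, let
$$\mathcal H(\gamma)=\sum_{k=1}^n\frac{\gamma_{(k)}}{k}.$$
Write $H_n=\sum_{k\le n}1/k$ and $c(a)=(c_i(a_i))_i$.

**Theorem 4.** *Let $V$ be submodular, and let $\hat a$ maximize $\Psi(a)=P_{v[a]}(N)-\sum_ic_i(a_i)$. Then $\hat a$ is an equilibrium under $r^*$, and the following hold for every profile $a$.*

*(a) If the menus are mergeable, then $V(\hat a)\ge V(a)-\mathcal H(c(a))$.*

*(b) For arbitrary menus, $H_nV(\hat a)\ge V(a)-\mathcal H(c(a))$.*

**Theorem 5.** *Take any potential scheme satisfying R1 and R2, any $\gamma\in(0,\infty)^n$ and any $\varepsilon\in(0,1)$. There is a contribution game with additive values and menus $\{\emptyset,d_i\}$ such that:*

- *opting out is free, and the costs $c_i(d_i)$ are a permutation of $\gamma$;*
- *$V(d_1,\dots,d_n)=(1-\varepsilon)\mathcal H(\gamma)$; and*
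- *the only maximizer of (2) contributes no data.*

Both proofs are in Appendix E. Bounding an equilibrium through a potential follows Anshelevich et al. (2008). The menus in Theorem 5 are mergeable, so Theorem 4(a) is optimal among these schemes, including its constant.

**Summary of Implications.** Suppose $V$ is submodular, menus are mergeable, and some plan $a$ costs each party at most $\varepsilon V(a)/H_n$. Then $V(\hat a)\ge(1-\varepsilon)V(a)$, although $r^*$ knows neither the plan nor the costs. Even a scheme that knew the costs could not, under R1, R2 and free opt-out, sustain a plan that costs some party more than $V(a)$.

Full sharing and Shapley payments can do much worse. Give each party independent data of value $(1-\varepsilon)c$ at cost $c$. Under either scheme, opting out is strictly dominant and the loss is $(1-\varepsilon)nc$. Theorem 4(a) bounds the loss under $r^*$ by $H_nc$.

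**Limitations.** Our necessity results concern pure equilibria, payoffs linear in the reward value, and schemes that see only coalition values. They use arbitrary menus and a rich class, so restricted menus or a fixed dimension may admit other schemes. Theorems 2 and 3 assume continuity. Theorem 4 does not cover every equilibrium or bound the time needed to reach $\hat a$. We do not address fabricated data, which is studied by Sim et al. (2026).

## 6. Conclusion

Requiring that parties can settle on their contributions leaves little freedom in the design of model rewards. Over a rich class and with at least three parties, it is incompatible with weak efficiency and strict fairness. Together with continuity, symmetry, uselessness and weak efficiency, it determines the balanced scheme. That scheme is stable and, for submodular values and mergeable menus, attains the optimal harmonic bound at its potential maximizers. It remains open whether dropping uselessness allows a polynomial-time potential scheme that keeps R1–R4 and the same bound.

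## References

Anagnostides, I., Bhawalkar, K., Liaw, C., Mehta, A., Paes Leme, R., Teng, Y., Velegkas, G., and Zheng, W. Compensation design. arXiv:2607.14438, 2026.

Anshelevich, E., Dasgupta, A., Kleinberg, J., Tardos, É., Wexler, T., and Roughgarden, T. The price of stability for network design with fair cost allocation. *SIAM J. Comput.*, 38(4), 2008.

Blume, L. E. The statistical mechanics of strategic interaction. *Games Econ. Behav.*, 5(3), 1993.

Chen, H.-L., Roughgarden, T., and Valiant, G. Designing network protocols for good equilibria. *SIAM J. Comput.*, 39(5), 2010.

Filter, B., Möller, R., and Özçep, Ö. L. A mechanism for mutual fairness in cooperative games with replicable resources. In *Proc. ECAI*, 2025. arXiv:2508.13960.

Gopalakrishnan, R., Marden, J. R., and Wierman, A. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Math. Oper. Res.*, 39(4), 2014.

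Hakim, R., Papadimitriou, C., and Yannakakis, M. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.

Hart, S. and Mas-Colell, A. Potential, value, and consistency. *Econometrica*, 57(3), 1989.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301), 1963.

Huang, B., Karimireddy, S. P., and Jordan, M. I. Evaluating and incentivizing diverse data contributions in collaborative learning. arXiv:2306.05592, 2023.

Iwata, S., Tetali, P., and Tripathi, P. Approximating minimum linear ordering problems. In *Proc. APPROX*, 2012.

Kalai, E. and Samet, D. Monotonic solutions to general cooperative games. *Econometrica*, 53(2), 1985.

Karimireddy, S. P., Guo, W., and Jordan, M. I. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.

Monderer, D. and Shapley, L. S. Potential games. *Games Econ. Behav.*, 14(1), 1996.

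Myerson, R. B. Conference structures and fair allocation rules. *Int. J. Game Theory*, 9(3), 1980.

Sim, R. H. L., Zhang, Y., Chan, M. C., and Low, B. K. H. Collaborative machine learning with incentive-aware model rewards. In *Proc. ICML*, 2020. arXiv:2010.12797.

Sim, R. H. L., Fan, J., Tian, X., Xu, X., Jaillet, P., and Low, B. K. H. Incentivizing truthfulness and collaborative fairness in Bayesian learning. arXiv:2605.11889, 2026.

Svitkina, Z. and Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6), 2011.

## A. Proofs of Lemmas 1 and 2

**Lemma 1.** For each nonempty $T\subseteq M$, add one extra feature, with precision $p_T>0$ for members of $T$ and $0$ for the others. This shows that $w+G(p)\in\Gamma_M$ for every $w\in\Gamma_M$, where
$$G(p)_C=\sum_{T}\tfrac12\log(1+p_T|C\cap T|).$$
We have $G(\eta\mathbf 1)=g^{|M|,\eta}$. By the inverse function theorem, it suffices to show that the Jacobian of $G$ at $\eta\mathbf 1$ is invertible.

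Its $(C,T)$ entry is $\psi(|C\cap T|)$, where $\psi(k)=k/(2(1+\eta k))$. Take linear combinations of rows to form
$$B_{U,T}=\sum_{C\subseteq U}(-1)^{|U\setminus C|}\psi(|C\cap T|),\qquad \emptyset\ne U\subseteq M.$$
If some $k\in U$ lies outside $T$, the terms with and without $k$ cancel. So $B$ is triangular with respect to inclusion. For $|T|=t$, its diagonal entry is the $t$-th forward difference of $\psi$ at $0$:
$$B_{T,T}=\frac{(-\eta)^{t-1}\,t!}{2\prod_{k=1}^t(1+\eta k)}\ne0.$$
Thus $B$ is invertible, and so is the Jacobian. ∎

**Lemma 2.** Let $g=g^{|M|+1,\eta}$, with $\eta$ small enough that $w-g\in\Gamma_M$. Realize $w-g$ by datasets, assign $k'$ the same dataset as $k$, and add $g$ on $M\cup\{k'\}$. The result extends $w$, is invariant under the swap, and is interior by Lemma 1. ∎

We use two further facts below. First, restrictions of interior points are interior, since coordinate projections are open. Second, every non-negative additive set function lies in $\Gamma$: start from empty datasets and give each party its own extra feature.

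## B. Proof of Theorem 1

### B.1 Rectangles

For $i\ne j$, a *rectangle* is a point $w\in\operatorname{int}\Gamma_{N\cup\{i',j'\}}$. Party $i$ chooses between the datasets indexed by $i$ (option 0) and $i'$ (option 1), and likewise for $j$. The choices give four *corners* $u^{ab}\in\operatorname{int}\Gamma$, where $a$ is the option of $i$ and $b$ that of $j$. Put
$$\Delta=r(u^{11})-r(u^{10})-r(u^{01})+r(u^{00}).$$

A coalition containing both parties corresponds to a different coordinate of $w$ at each corner. Since $w$ is interior, *the values of such coalitions can be perturbed independently at the four corners* by all sufficiently small amounts.

**Lemma 3.** *If $r$ guarantees an equilibrium, then $\Delta_i\Delta_j\ge0$ for every rectangle.*

*Proof.* Suppose, without loss of generality, that $\Delta_i>0>\Delta_j$. Give each other party its one dataset at zero cost.

Party $i$'s reward gain from switching to option 1 is larger, by $\Delta_i$, when $j$ plays 1 than when $j$ plays 0. Set the cost difference between $i$'s options strictly between these two gains, with the cheaper option free. Then $i$ strictly prefers to match $j$'s option. The same construction makes $j$ strictly prefer not to match $i$'s option. No pure equilibrium exists. ∎

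**Remark.** All our necessity proofs use only these games. In them, every party has a free dataset, and every dataset has positive stand-alone value because $w$ is interior. Suppose a scheme gives $0$ for an empty submission and a positive reward whenever $v_i>0$. Then a free opt-out is strictly dominated, so adding one to every menu does not restore an equilibrium.

### B.2 Proof of the Theorem

Assume R2, R3, F4 and the equilibrium guarantee. We claim that $r_i(v)=v_N$ for all $i$ and all $v\in\operatorname{int}\Gamma$.

Otherwise, $r_i(v)<v_N=r_j(v)$ for some $i,j$. Applying Lemma 2 twice gives a rectangle for $i,j$ whose four corners all equal $v$. Choose $\delta>0$ so that the values of $\{i,j\}$ and $N$ can be perturbed by up to $\delta$ at every corner.

Let $v^+=v+\delta e_{\{i,j\}}$. Since $n\ge3$, we have $v^+_N=v_N$. Conditions F4 and R2 give, respectively,
$$\varepsilon:=r_i(v^+)-r_i(v)>0,\qquad r_j(v^+)-r_j(v)\le0.$$

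The same two conditions make every $r_k(v+te_N)$ strictly increasing in $t\in[0,\delta]$. Splitting this interval into enough pieces, we find $t<t'$ with $r_i(v+t'e_N)-r_i(v+te_N)<\varepsilon$. Take the corners
$$u^{11}=v^+,\quad u^{10}=v,\quad u^{01}=v+t'e_N,\quad u^{00}=v+te_N.$$
Then $\Delta_i>0>\Delta_j$, contradicting Lemma 3. This proves the claim.

For (a), add $g^{n,\eta}$ to a non-negative additive function in which party 1 has a larger value than party 2. The result is interior. There, F3 requires $r_1>r_2$, contrary to the claim.

For (b), the claim extends to $\Gamma$ by density and continuity. Conversely, full sharing satisfies R2, R3 and F4, and it satisfies (1) with $\Phi(v)=v_N$ and unit weights. ∎

## C. Proof of Theorem 2

Sufficiency was shown after Definition 3. Suppose that $r$ guarantees an equilibrium. In both cases (a) and (b), $r$ is sensitive.

### C.1 Rewards Move Along a Line

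Fix $v\in\operatorname{int}\Gamma$. Let $f(t)=r(v+te_N)$ and $\sigma(t)=\sum_kf_k(t)$.

For each pair of parties, Lemma 2 gives a rectangle with four corners equal to $v$. Perturb the value of $N$ at each corner and apply Lemma 3. We obtain an open interval $I\ni0$ such that, for all $t_1,\dots,t_4\in I$, the vector
$$f(t_1)-f(t_2)-f(t_3)+f(t_4)\tag{6}$$
has no two coordinates of strictly opposite signs. In particular, *if its coordinates sum to zero, it is the zero vector.*

Taking $t_3=t_4$, we see that $\sigma(t_1)=\sigma(t_2)$ implies $f(t_1)=f(t_2)$, and hence $t_1=t_2$ by sensitivity. So $\sigma$ is a homeomorphism from $I$ onto an open interval.

By the same observation, the continuous function $F=f\circ\sigma^{-1}$ satisfies $F(s)+F(s')=2F((s+s')/2)$. It is therefore affine. Thus there is a unique vector $\lambda(v)$ such that
$$r(v+te_N)-r(v)=(\sigma(t)-\sigma(0))\,\lambda(v)\qquad(t\in I).\tag{7}$$
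Its coordinates sum to $1$ and are non-negative by the sign property of (6). As $t$ ranges over any small neighborhood of $0$, so does $\sigma(t)-\sigma(0)$.

### C.2 The Direction Is Constant

**Claim.** Let $w\in\operatorname{int}\Gamma_{N\cup\{i'\}}$, and let $v,v'$ be the coalition values obtained when party $i$ submits dataset $i$ or $i'$, respectively. If $\lambda_i(v)>0$, then $\lambda(v')=\lambda(v)$.

To prove this, fix $k\ne i$ and add a twin of $k$ to $w$. The resulting rectangle has $u^{00}=u^{01}=v$ and $u^{10}=u^{11}=v'$. Perturb the value of $N$ at $u^{00}$ and $u^{11}$. By (7), we can obtain
$$\Delta=\alpha\lambda(v)+\beta\lambda(v')$$
for all sufficiently small real $\alpha,\beta$.

If $(\lambda_i(v),\lambda_k(v))$ and $(\lambda_i(v'),\lambda_k(v'))$ were linearly independent, we could make $\Delta_i>0>\Delta_k$. Lemma 3 therefore gives
$$\lambda_i(v)\lambda_k(v')=\lambda_k(v)\lambda_i(v').$$
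This also holds for $k=i$. Summing over $k$ yields $\lambda_i(v)=\lambda_i(v')$. Dividing by this positive number proves the claim.

**Case (a).** Given an interior $v$, choose $i$ with $\lambda_i(v)>0$, and let $j\ne i$. Extend $v$ by an element $i'$ that is a twin of $j$. Parties $i$ and $j$ are symmetric in the resulting $v'$, and also in $v'+te_N$. By F2 and (7), $\lambda_i(v')=\lambda_j(v')$. The claim gives $\lambda_i(v)=\lambda_j(v)$. Hence $\lambda(v)=(1/n,\dots,1/n)$.

**Case (b).** By (7), all coordinates of $\lambda$ are positive at every interior point. Given an interior $v$, let $g=g^{n+1,\eta}$, with $\eta$ small enough that $v-g\in\Gamma$.

Realize $v-g$ by datasets and replace them by $\emptyset$ one at a time, adding $g$ at each stage. By Lemma 1, any two consecutive stages come from a single interior point on $n+1$ elements. The claim gives $\lambda(v)=\lambda(g)$. For any two interior points we may use the same small $\eta$, so $\lambda$ is constant.

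In both cases, $\lambda$ is a constant positive vector. Put $\tilde r_k=r_k/\lambda_k$. Lemma 3 applies equally to $\tilde r$.

Along any segment in $\operatorname{int}\Gamma$ parallel to $e_N$, equation (7) makes each difference $\tilde r_k-\tilde r_l$ locally constant, hence constant. So all coordinates of $\tilde r$ change by the same amount along the segment. By sensitivity and continuity, that amount is strictly monotone.

### C.3 Contributions Are Balanced

We show that, for all $v\in\Gamma$ and $i\ne j$, the function $D=\tilde r_i-\tilde r_j$ satisfies
$$D(v)-D(v^{-i})-D(v^{-j})+D(v^{N\setminus\{i,j\}})=0.\tag{8}$$

Realize $v$ by $d_1,\dots,d_n$. Fix $\eta>0$, let $g=g^{n+2,\eta}$, and take $\delta$ from Lemma 1 for $n+2$ elements. For $s,t\in[0,1]$, let $u(s,t)$ be $g$ plus the coalition values obtained after replacing $d_i$ by $s*d_i$ and $d_j$ by $t*d_j$.

For any $s,s',t,t'$, the points $u(s,t)$, $u(s',t)$, $u(s,t')$ and $u(s',t')$ are the corners of a rectangle. The value of $N$ at any one corner may be changed by up to $\delta$, and this $\delta$ does not depend on $s,s',t,t'$. By compactness and Sec. C.2,
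$$\kappa=\min_{s,t\in[0,1],\ \pm}\big|\tilde r_i(u(s,t)\pm\delta e_N)-\tilde r_i(u(s,t))\big|>0.$$
Compute $\Delta$ using $\tilde r$. By strict monotonicity and the intermediate value theorem, perturbing one corner can add any common number in $[-\kappa,\kappa]$ to $\Delta_i$ and $\Delta_j$.

By uniform continuity, divide $[0,1]^2$ into a grid so fine that $|\Delta_i|,|\Delta_j|<\kappa$ on each cell. If $\Delta_i\ne\Delta_j$ on some cell, add $-(\Delta_i+\Delta_j)/2$ to both. They then have strictly opposite signs, contradicting Lemma 3.

So $\Delta_i-\Delta_j=0$ on every cell. Summing over the cells leaves
$$D(u(1,1))-D(u(0,1))-D(u(1,0))+D(u(0,0))=0.$$
Letting $\eta\to0$ proves (8).

### C.4 Construction of the Potential

This step is the standard passage from balanced contributions to a potential (Hart & Mas-Colell, 1989). For $i\in S$, let $m_i(S)=\tilde r_i(v^S)-\tilde r_i(v^{S\setminus\{i\}})$. Applying (8) to $v^S$ gives, for distinct $i,j\in S$,
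$$m_i(S\setminus\{j\})+m_j(S)=m_j(S\setminus\{i\})+m_i(S).$$
Hence
$$\Phi(v)=\sum_{k=1}^nm_{\pi_k}(\{\pi_1,\dots,\pi_k\})$$
is unchanged by adjacent transpositions, so it does not depend on the ordering $\pi$ of $N$. Clearly $\Phi(0)=0$.

Putting $i$ last shows that $\Phi(v)-\Phi(v^{-i})=\tilde r_i(v)-\tilde r_i(v^{-i})$, which is (1). In case (a), rescaling $\Phi$ makes all weights equal to $1$. ∎

## D. Proofs of Proposition 1 and Theorem 3

**Proposition 1.** Each $P_v(S)$ is a minimum of finitely many linear functions of $v$, so $r^*$ is continuous. Recursion (3) says that $\max_ir_i^*=v_N$, which gives R2 and R3.

Delete $i$ from an optimal ordering of $N$. The term $v_{L_i}$ disappears, earlier terms are unchanged, and later terms do not increase. This proves (5), and hence R1 and R4. If $i$ is the last member of a coalition $C$, then $C\subseteq L_i$. This proves stability.

If $i$ is useless, placing it before an optimal ordering of $N\setminus\{i\}$ shows that $r_i^*\le0$. With R1, this gives F1.

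Suppose $v_{C\cup\{i\}}\ge v_{C\cup\{j\}}$ for all $C\subseteq N\setminus\{i,j\}$. Replacing $i$ by $j$ in an optimal ordering of $N\setminus\{j\}$ shows that $P_v(N\setminus\{i\})\le P_v(N\setminus\{j\})$. Thus $r^*_i\ge r^*_j$, which gives non-strict F3 and also F2.

Finally, raising values only on coalitions containing $i$ cannot lower $P_v(N)$ and leaves $P_v(N\setminus\{i\})$ unchanged. This gives non-strict F4. ∎

**Theorem 3.** In both parts, the scheme is sensitive. Theorem 2(a) and F1 give
$$r_i(v^S)=\Phi(v^S)-\Phi(v^{S\setminus\{i\}})\quad(i\in S),\qquad r_i(v^S)=0\quad(i\notin S).$$

(a) Let $S$ be nonempty. The largest reward at $v^S$ is $v_S$. If $v_S>0$, a member of $S$ receives it. If $v_S=0$, then $v^S=0$ and all rewards vanish by F1, so the same is true. Therefore
$$\Phi(v^S)=v_S+\min_{i\in S}\Phi(v^{S\setminus\{i\}}).$$
By (3) and induction, $\Phi(v^S)=P_v(S)$. Hence $r=r^*$.

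Conversely, F1 for $r^*$ gives $P_{v^{-i}}(N)=P_v(N\setminus\{i\})$. So $r^*$ satisfies (1) with $\Phi(v)=P_v(N)$ and unit weights. Its other required properties are in Proposition 1.

(b) Budget balance gives
$$\sum_{i\in S}\big(\Phi(v^S)-\Phi(v^{S\setminus\{i\}})\big)=v_S\qquad\text{for all }S\subseteq N.$$
By Hart & Mas-Colell (1989, Theorem A), these equations have a unique solution that vanishes at $S=\emptyset$, and its differences are the Shapley values. So $r$ is the Shapley value.

The same result shows that the Shapley value is a potential scheme. It is also continuous and budget balanced, and it satisfies F1 and F2. ∎

## E. Proofs of Theorems 4 and 5

### E.1 Two Inequalities

Let $x_1\ge\dots\ge x_n\ge0$, write $x(C)=\sum_{k\in C}x_k$, and let $S=\{1,\dots,m\}$. For any ordering of $N$, with $L_i$ the prefix ending at $i$,
$$\sum_{i\in S}x(L_i\cap S)\ge\sum_{k=1}^mkx_k.\tag{9}$$
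Indeed, the coefficients of $x_1,\dots,x_m$ on the left are a permutation of $1,\dots,m$, so (9) is the rearrangement inequality.

Next, for $\gamma\in[0,\infty)^n$,
$$\Big(\sum_{k\le m}kx_k\le\sum_{k\le m}\gamma_k\ \text{ for all }m\Big)\ \Longrightarrow\ x(N)\le\mathcal H(\gamma).\tag{10}$$
To see this, multiply the $m$-th inequality by $1/m-1/(m+1)$ for $m<n$, and the last by $1/n$. Their sum is $x(N)\le\sum_k\gamma_k/k$, and the right side is at most $\mathcal H(\gamma)$.

### E.2 Proof of Theorem 4

The profile $\hat a$ is an equilibrium by (2) and Appendix D.

(a) Choose $b_i\in A_i$ extending both $\hat a_i$ and $a_i$, with $c_i(b_i)\le c_i(\hat a_i)+c_i(a_i)$. Let $b_i$ be equivalent to the pair $(\hat a_i,y_i)$, and define
$$x_i=V(\hat a,y_1,\dots,y_i)-V(\hat a,y_1,\dots,y_{i-1})\ge0.$$
Then $x(N)=V(b)-V(\hat a)\ge V(a)-V(\hat a)$.

Let $b^S$ be the profile that uses $b_i$ on $S$ and $\hat a_i$ elsewhere. Append the datasets $y_i$, for $i\in C\cap S$, to $(\hat a_k)_{k\in C}$ in increasing order of $i$. By submodularity, each gains at least $x_i$. Therefore
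$$v[b^S]_C\ge v[\hat a]_C+x(C\cap S)\qquad\text{for all }C,S.$$

Now relabel the parties so that $x$ is non-increasing, and take $S=\{1,\dots,m\}$. Sum the last inequality over the prefixes of an optimal ordering for $v[b^S]$. Using (9) and then the optimality of $\hat a$,
$$\sum_{k\le m}kx_k\le P_{v[b^S]}(N)-P_{v[\hat a]}(N)\le\sum_{k\le m}\big(c_k(b_k)-c_k(\hat a_k)\big)\le\sum_{k\le m}c_k(a_k).$$
By (10), $x(N)\le\mathcal H(c(a))$, which proves (a).

(b) This time, let $x_i=V(a_1,\dots,a_i)-V(a_1,\dots,a_{i-1})$. Then $x(N)=V(a)$, and submodularity gives $x(C)\le v[a]_C$ for all $C$. Relabel as before, take $S=\{1,\dots,m\}$, and let $a^S$ use $a_i$ on $S$ and $\hat a_i$ elsewhere.

In any ordering for $v[a^S]$, a prefix ending at $i\in S$ has value at least $x(L_i\cap S)$. A prefix ending at $i\notin S$ has value at least $v[\hat a]_{L_i\setminus S}$. Hence
$$P_{v[a^S]}(N)\ge\sum_{k\le m}kx_k+P_{v[\hat a]}(N\setminus S)\ge\sum_{k\le m}kx_k+P_{v[\hat a]}(N)-mV(\hat a).$$
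The second inequality follows by appending $S$ to an optimal ordering of $N\setminus S$.

The optimality of $\hat a$ and the non-negativity of costs now give
$$\sum_{k\le m}kx_k\le\sum_{k\le m}\big(c_k(a_k)+V(\hat a)\big).$$
By (10), $V(a)\le\mathcal H(c(a))+H_nV(\hat a)$. ∎

### E.3 Proof of Theorem 5

Label the parties so that $\mu_k=1/\lambda_k$ is non-decreasing in $k$. Give party $k$ a dataset on its own feature, with value $x_k=(1-\varepsilon)\gamma_{(k)}/k$ and cost $\gamma_{(k)}$. Let $v$ be the resulting additive function.

Fix a nonempty set $S$ of contributors and add its members in decreasing order of index. By (1), R1 and R2, adding $k$ raises $\Phi$ by at most $\mu_k\sum_{l\in S,\,l\ge k}x_l$. Thus
$$\Phi(v^S)\le\sum_{l\in S}x_l\sum_{k\in S,\,k\le l}\mu_k\le\sum_{l\in S}l\mu_lx_l<\sum_{l\in S}\mu_l\gamma_{(l)}.$$
So $\Psi<0$ whenever anyone contributes, whereas $\Psi=0$ when nobody does. ∎

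## F. Proof of Proposition 2

For $R\subseteq N$ with $|R|=n/2$, define
$$f(C)=\min\{|C|,\,n/2\},\qquad f_R(C)=\min\{|C|,\,n/2,\,3n/8+|C\setminus R|\}.$$

**These are IGs.** Let $\boldsymbol\theta$ be uniform on $\mathbb F^{n/2}$ for a sufficiently large finite field $\mathbb F$, and let party $i$ observe $\langle z_i,\boldsymbol\theta\rangle$. In units of $\log|\mathbb F|$, a coalition's IG is the rank of its vectors. Vectors in general position give $f$. To obtain $f_R$, choose the vectors of $R$ in general position within a subspace of dimension $3n/8$, and the remaining vectors in general position in the whole space.

**Their rewards differ.** Under $f$, every reward is $n/2$ by F2 and R3. Under $f_R$, listing the members of $R$ first minimizes all prefix values simultaneously. This holds both for $N$ and for $N\setminus\{i\}$.

For $i\in R$, the second sequence of prefix values is the first with its $(n/2)$-th term deleted. That term is $3n/8$, so $r_i^*(f_R)=3n/8$. The gap is $n/8=v_N/4$, so no output is accurate for both $f$ and $f_R$.

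**They are hard to distinguish.** Draw $R$ uniformly at random and fix a query $C$. Choose a set $C'$ of size $n/2$ that contains $C$ if $|C|\le n/2$ and is contained in $C$ otherwise. In either case, $f_R(C)\ne f(C)$ implies $|C'\cap R|>3n/8$.

The mean of $|C'\cap R|$ is $n/4$. By Hoeffding's (1963) inequality for sampling without replacement, this event has probability at most
$$\exp\!\Big(-\frac{2(n/8)^2}{n/2}\Big)=e^{-n/16}.$$

Fix the algorithm's random bits and apply a union bound to the at most $q$ queries that it makes on $f$. Its runs on $f$ and $f_R$ differ with probability at most $qe^{-n/16}$. It is accurate on $f$ with probability at least $2/3$, so it is accurate on a random $f_R$ with probability at most $1/3+qe^{-n/16}$. Hence $q\ge e^{n/16}/3$. ∎
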